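\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An Oracle Lower Bound for Minimizing Sums of Products of Convex Functions over Integers in Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hildebrand, Weismantel and Zemmer gave a fully polynomial-time approximation scheme (FPTAS) for minimizing sums of products of a nonnegative convex function and a sliceable function over the integer points of a polytope in fixed dimension $n$. The number of slices enters their running time with exponent $n$. We show that the exponent must grow quadratically in $n$ when both factors are convex and given by first-order oracles. If the factors take values in $[1,U]$, then approximation within a factor of two can require $(\log U)^{\binom{n-1}{2}+1-o(1)}$ oracle calls, even for randomized algorithms. For the same class we give an FPTAS with exponent $\binom{n+2}{2}+O(1)$, so the optimal exponent is $n^2/2+O(n)$. Behind both bounds is a counting theorem. While $m$ convex sets in $\R^n$ have $O(m^n)$ maximal subfamilies with a common point, the largest possible number of maximal subfamilies with a common \emph{integer} point is $m^{n^2/2+O(n)}$.
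\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
\label{eq:problem}
\min\{f(x) : x\in P\cap\Z^n\},
\end{equation}
where $P\subseteq\R^n$ is a rational polytope and $f$ is a sum of products of convex functions that are nonnegative on $P$. Each factor $g\colon\R^n\to\R$ is given by a \emph{first-order oracle}, which for a rational point $x$ returns $g(x)$ and a subgradient of $g$ at $x$. \emph{Size} means binary encoding length, logarithms are to base two, and $[k]=\{1,\dots,k\}$. The dimension $n$ is fixed, and hidden constants may depend on it unless we call them absolute. Oracle answers are rational, and their size is bounded by a polynomial of absolute degree in the sizes of the input and the query.

Problem~\eqref{eq:problem} is solvable in polynomial time when $f$ itself is convex \cite{Len83,GLS88,Dad12}. For polynomials of degree four it is NP-hard already in the plane \cite{DHKW06}, although an error relative to the range of $f$ can be achieved efficiently (see \cite{Hil26}). Hildebrand, Weismantel and Zemmer \cite{HWZ16} introduced a general method for obtaining an error relative to the optimal value, and applied it to quadratic forms with at most one negative or at most one positive eigenvalue. That application has since been superseded: integer quadratic programming in fixed dimension was solved exactly by Ari and Hildebrand \cite{AH26} and independently by Wei (see the account in \cite{Wei26}). These exact algorithms do not cover the general method, which accepts functions given by oracles. We ask how far that method can be extended.

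\begin{definition}
Let $\epsilon>0$ and let $f\ge0$ on $P\cap\Z^n$. A point $y\in P\cap\Z^n$ is an \emph{$\epsilon$-approximate solution} to Problem~\eqref{eq:problem} if $f(y)\le(1+\epsilon)f(x)$ for all $x\in P\cap\Z^n$. An \emph{FPTAS} finds such a point, or reports infeasibility, in time polynomial in $1/\epsilon$ and the input size.
\end{definition}

The method of \cite[Section~2]{HWZ16} applies to $f=\sum_j g_js_j$, where the $g_j$ are, for example, nonnegative convex functions, and the $s_j\ge0$ are \emph{sliceable}. This means that, after the ranges of certain affine forms are cut into geometrically growing slices, $s_j$ is nearly constant on the integer points of each resulting cell. For a fixed number of forms with $N$ slices each, the algorithm solves $O(N^n)$ convex integer programs. Here $N$ is proportional to $1/\epsilon$ times the logarithm of the range of the forms.

The next case to consider is that both factors are convex. One can still slice, now along the level sets of the factors. For a sum of $t$ products, trying all combinations of levels gives $N^t$ subproblems, in the manner of Papadimitriou and Yannakakis \cite{PY00} and Mittal and Schulz \cite{MS13}. However, only maximal collections of sublevel sets with a common feasible point matter. Over the reals, $m$ convex sets have $O(m^n)$ such collections, because the lexicographic minimum of an intersection of polytopes is determined by $n$ of them \cite[Section~8.1]{Mat02}. Over the integers, the same argument with Doignon's theorem \cite{Doi73} gives $O(m^{2^n-1})$.

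One might expect the true exponent over the integers to be close to $n$. It equals $n$ for halfspaces, and B\'ar\'any and Matou\v{s}ek \cite{BM03} proved that the fractional Helly number of $\Z^n$ is $n+1$, as for $\R^n$. Moreover, for a single convex function the lattice costs only a factor depending on $n$ in the number of oracle calls \cite{BO17,BJKM23}. Our main result shows that this expectation fails.

\begin{theorem}
\label{thm:lower}
Let $n\ge2$ be fixed and $t=\binom n2$. For every integer $k\ge2$ and every $\epsilon>0$, there are a cube $P$ of size $O(\log k)$, a number $U$ with $\log U=O(k\log(k+k\epsilon))$, and a finite family of objectives
\[
f=g_0+\sum_{i=1}^{t}g_i^-g_i^+,
\]
with first-order oracles for $g_0,g_i^-,g_i^+$, such that the following hold.
\begin{enumerate}[(i)]
\item The functions $g_0,g_i^-,g_i^+$ are convex and piecewise linear, with values in $[1,U]$ on $P$.
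\item Suppose that a deterministic or randomized algorithm makes at most $q$ oracle calls and, for every member of the family, returns an $\epsilon$-approximate solution with probability at least $1/2$. Then
\[
q\ \ge\ \frac{k^{\binom{n-1}{2}+1}}{2\,(n-1)!}-1 .
\]
\end{enumerate}
\end{theorem}

The exponent $\binom{n-1}{2}+1$ exceeds $n$ for all $n\ge5$. No complexity assumption is involved. The next theorem shows that the leading term $n^2/2$ is correct, for any number of terms and factors.

\begin{theorem}
\label{thm:upper}
Let $n$ be fixed, let $U\ge2$ be a given integer, and let $0<\epsilon\le1$ be rational. Let $g_1,\dots,g_m$ be convex functions given by first-order oracles, with values in $\{0\}\cup[1,U]$ on $P\cap\Z^n$. Let $f$ be a given polynomial in $g_1,\dots,g_m$ of degree $\Delta\ge1$ with nonnegative rational coefficients. Then we can find an $\epsilon$-approximate solution to Problem~\eqref{eq:problem}, or detect infeasibility, in time
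\[
O\Big(\big(m\Delta\,\epsilon^{-1}\log U\big)^{\binom{n+2}{2}}\Big)
\]
times a polynomial of absolute degree in $\Delta$ and the input size. This is an FPTAS when $\Delta$ is encoded in unary.
\end{theorem}

Both theorems are proved in Section~\ref{sec:products}. Together they locate the optimal exponent.

\begin{corollary}
\label{cor:exponent}
Let $n\ge2$. Consider sums of products of two convex functions, with $m$ factors in total, given by first-order oracles and with values in $[1,U]$ on $P$. Put $L=\size(P)+m\log U$. Let $e(n)$ be the infimum of all $e$ such that $O(L^e)$ oracle calls suffice to solve Problem~\eqref{eq:problem} within a factor of two. Then, for an absolute constant $c$,
\[
\binom{n-1}{2}+1\ \le\ e(n)\ \le\ \binom{n+2}{2}+c .
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:lower} with $\epsilon=1$, and write $g_0$ as $1\cdot g_0$. These instances have $L=O(k\log k)$, and letting $k\to\infty$ gives the lower bound. The upper bound is Theorem~\ref{thm:upper} with $\Delta=2$ and $\epsilon=1$.
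\end{proof}

The geometry behind these bounds can be stated without oracles. A subfamily of a family of sets in $\R^n$ is \emph{$\Z$-maximal} if its members have a common integer point and it is maximal under inclusion with this property.

\begin{theorem}
\label{thm:count}
For fixed $n\ge2$, the largest possible number of $\Z$-maximal subfamilies of a family of $m$ convex sets in $\R^n$ is
\[
\Omega\big(m^{\binom{n-1}{2}+1}\big)\qquad\text{and}\qquad O\big(m^{\binom{n+2}{2}}\big).
\]
\end{theorem}

We know of no earlier bounds on this exponent other than $n$ and $2^n-1$, which come from the standard arguments above. The quantitative Doignon theorems (see \cite{AGHPS}) address a different question, namely how many constraints are needed to preserve a given number of integer points.

Our algorithm relies on the following extension of Lenstra's algorithm \cite{Len83}.

\begin{theorem}[\cite{GLS88}, {\cite[Chapter~7]{Dad12}}]
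\label{thm:convexip}
Let $K\subseteq[-R,R]^n$ be a closed convex set given by a separation oracle, and let $c\in\Z^n$. One can maximize $c\cdot x$ over $K\cap\Z^n$, or decide that this set is empty, in time bounded by a function of $n$ times a polynomial of absolute degree in the input size.
\end{theorem}

Section~\ref{sec:geometry} contains the two geometric constructions and the proof of Theorem~\ref{thm:count}. Section~\ref{sec:products} applies them to Problem~\eqref{eq:problem} and to approximate Pareto sets.

\section{Isolating Labelings and Dominating Sets}
\label{sec:geometry}

We first construct many integer points, each of which is the only integer point in an intersection of sets taken from a few nested families. A finite set is \emph{in convex position} if each of its points is a vertex of its convex hull.

\begin{definition}
Let $X\subseteq\Z^n$ be finite and let $\lambda=(\lambda_1,\dots,\lambda_t)\colon X\to[k]^t$ be injective. For $i\in[t]$ and $b\in[k]$, put
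\[
K_i^-(b)=\conv\{x\in X:\lambda_i(x)\le b\},\qquad
K_i^+(b)=\conv\{x\in X:\lambda_i(x)\ge b\}.
\]
For $a\in[k]^t$, put $K(a)=\bigcap_{i=1}^t\big(K_i^-(a_i)\cap K_i^+(a_i)\big)$. We call $\lambda$ an \emph{isolating labeling} if
\[
K(a)\cap\Z^n=\lambda^{-1}(a)\qquad\text{for all }a\in[k]^t .
\]
\end{definition}

The inclusion $\supseteq$ always holds. Unimodular transformations preserve both isolating labelings and convex position.

\begin{example}
\label{ex:parabola}
The set $X=\{(b,b^2):b\in[k]\}$ is in convex position, and the single label $\lambda(b,b^2)=b$ is isolating. Indeed, a point of $K_1^-(b)\cap K_1^+(b)$ has first coordinate $b$, and the only such point of $K_1^-(b)$ is $(b,b^2)$.
\end{example}

The next lemma is the main step. One additional dimension multiplies the number of points by about $k^{d-1}$, whereas a Cartesian product would gain only a factor $k$. We stretch $X$ into a needle and place copies of it in many different supporting lattice hyperplanes of a polytope. The needles are so thin that the new labels confine a point to less than one lattice layer from one of these hyperplanes. An integer point must then lie on the hyperplane, and there the old labels see only one copy.

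\begin{lemma}
\label{lem:lift}
Let $d\ge2$ be fixed and let $k,R\ge2$. Suppose that $X\subseteq\Z^d\cap[-R,R]^d$ is in convex position and has an isolating labeling $\lambda\colon X\to[k]^t$. Then there is a set $X'\subseteq\Z^{d+1}$ in convex position, with coordinates bounded in absolute value by $(kR)^{O(1)}$, that has an isolating labeling $X'\to[k]^{d+t}$ and satisfies $|X'|\ge|X|\,k^{d-1}/d$.
\end{lemma}

\begin{proof}
\emph{The hyperplanes.} Vectors in $[k]^d$ have at most $dk$ different coordinate sums. Hence there is a $\sigma$ for which
\[
J=\Big\{j\in[k]^d:\sum_i j_i=\sigma\Big\}
\]
has at least $k^{d-1}/d$ elements. Put $T=dk^2$. For $j\in[k]^d$, define $z^j,u^j\in\Z_{>0}^d$ by
\[
z^j_i=(T+j_i)^2,\qquad u^j_i=\prod_{l\ne i}(T+j_l).
\]
We have $z^{j'}_i-z^j_i=2(T+j_i)(j'_i-j_i)+(j'_i-j_i)^2$, and $u^j_i(T+j_i)$ does not depend on $i$. For distinct $j,j'\in J$ the linear terms therefore cancel, and
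\begin{equation}
\label{eq:strict}
u^j\cdot(z^{j'}-z^j)=\sum_i u^j_i(j'_i-j_i)^2\ge1 .
\end{equation}
Let $V=\max_{j\in J}\|u^j\|_1$. For $j\in J$, let the columns of $A_j\in\Z^{d\times(d-1)}$ be a reduced basis of the lattice $\{y\in\Z^d:u^j\cdot y=0\}$. This lattice has determinant at most $V$, so the product of the lengths of the columns is $O(V)$ (see \cite[Chapter~VII]{Bar02}). Each length is at least one. Thus $V$ and all entries of $A_j$ are bounded by $k^{O(1)}$.

\emph{The needle.} For an integer $S\ge2$, apply to $X$ the unimodular map $x\mapsto(w,s)\in\Z^{d-1}\times\Z$ given by
\[
w_i=\sum_{l\le i}S^{i-l}x_l\quad(i<d),\qquad s=\sum_{l\le d}S^{d-l}x_l .
\]
With $\theta_i=S^{i-d}$ for $i<d$, we get $|w_i-s\theta_i|=\big|\sum_{l>i}S^{i-l}x_l\big|\le R/(S-1)$. We replace $X$ by its image, choosing $S\le(kR)^{O(1)}$ large enough that
\begin{equation}
\label{eq:needle}
\|A_j(w-s\theta)\|_\infty\le\frac1{4V}\qquad\text{for all }j\in J,\ (w,s)\in X .
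\end{equation}
Next, choose an integer $G$ with $1\le G\le(kR)^{O(1)}$ that bounds $\|A_jw\|_\infty$ and $\|sA_j\theta\|_\infty$ for all $j\in J$ and $(w,s)\in X$. Put $M=8GV$.

\emph{The copies.} Write points of $\R^{d+1}$ as $(y,s)$ with $y\in\R^d$. For $j\in J$, define
\[
\varphi_j(w,s)=(Mz^j+A_jw,\ s),\qquad \ell_j(y,s)=u^j\cdot(y-Mz^j).
\]
The map $\varphi_j$ is an affine bijection from $\R^d$ to the hyperplane $H_j=\{\ell_j=0\}$, and it maps $\Z^d$ onto $H_j\cap\Z^{d+1}$. Let $X'=\bigcup_{j\in J}\varphi_j(X)$. By~\eqref{eq:strict},
\begin{equation}
\label{eq:far}
\ell_j\ \ge\ M-VG\ \ge\ M/2\qquad\text{on }\varphi_{j'}(X)\text{ for }j'\ne j .
\end{equation}
So $\ell_j$ is nonnegative on $X'$ and vanishes there exactly on $\varphi_j(X)$. It follows that the copies are disjoint and that
\begin{equation}
\label{eq:face}
\conv(Y)\cap H_j=\conv\big(Y\cap\varphi_j(X)\big)\qquad\text{for all }Y\subseteq X' .
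\end{equation}
Each copy is the vertex set of a face of $\conv(X')$, so $X'$ is in convex position. Its cardinality and coordinates satisfy the stated bounds.

Give the point $\varphi_j(x)$ the label $(j,\lambda(x))$. This labeling is injective. From now on, $K_i^\pm$ and $K$ refer to $X'$ with these labels. Let $j\in[k]^d$ and $a\in[k]^t$, and let $p=(y,s)$ be an integer point of $K(j,a)$. We show in three steps that $p\in X'$ and that its label is $(j,a)$.

\emph{Step 1: $j\in J$.} For a number $\tau$, let $I(\tau)$ be the interval of length $MT+2dG$ with left endpoint $M(dT^2+2T\tau)-dG$. Since $0\le\sum_i j_i^2\le T$, every vector $y'$ with $\|y'-Mz^j\|_\infty\le G$ has coordinate sum in $I(\sum_i j_i)$. Applying this observation to each $j'\in J$ and using $p\in\conv(X')$, we obtain $\sum_i y_i\in I(\sigma)$.

On the other hand, $(T+b)^2$ increases with $b$, so $p\in K_i^-(j_i)\cap K_i^+(j_i)$ gives $|y_i-Mz^j_i|\le G$ for each $i\in[d]$. Hence $\sum_i y_i\in I(\sum_i j_i)$ as well. The two intervals meet, and so
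\[
2TM\Big|\sum_i j_i-\sigma\Big|\le MT+2dG<2TM .
\]
Therefore $\sum_i j_i=\sigma$.

\emph{Step 2: $p\in H_j$.} Define the affine map $\rho(y',s')=y'-Mz^j-s'A_j\theta$. The columns of $A_j$ are orthogonal to $u^j$, so $u^j\cdot\rho=\ell_j$. We claim that, for each $i\in[d]$,
\begin{equation}
\label{eq:valid}
\rho_i\ \le\ \frac1{4V}+\frac{\ell_j}{2V}\qquad\text{on }K_i^-(j_i).
\end{equation}
Both sides are affine, so it suffices to check the points of $\varphi_{j'}(X)$ with $j'_i\le j_i$. If $j'=j$, then $\ell_j=0$ and the claim follows from~\eqref{eq:needle}. If $j'\ne j$, then by~\eqref{eq:far},
\[
\rho_i\le M(z^{j'}_i-z^j_i)+2G\le 2G=\frac{M}{4V}\le\frac{\ell_j}{2V}.
\]
This proves~\eqref{eq:valid}. Evaluate it at $p$, multiply by $u^j_i>0$, and sum over $i$. Since $\ell_j(p)\ge0$, we get
\[
\ell_j(p)\le\tfrac14+\tfrac12\ell_j(p).
\]
Thus $0\le\ell_j(p)\le\frac12$. As $\ell_j(p)$ is an integer, it is zero.

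\emph{Step 3: the remaining labels.} By Step~2, $p=\varphi_j(x)$ for some $x\in\Z^d$. By~\eqref{eq:face}, for each $i\in[t]$,
\[
K_{d+i}^-(a_i)\cap H_j=\varphi_j\big(\conv\{x'\in X:\lambda_i(x')\le a_i\}\big),
\]
and likewise for $K_{d+i}^+(a_i)$. Since $\lambda$ is isolating, $x\in X$ and $\lambda(x)=a$.
\end{proof}

\begin{theorem}
\label{thm:isolating}
Let $n\ge2$ be fixed and $t=\binom n2$. For every $k\ge2$, there is a set $X\subseteq\Z^n$ in convex position, with coordinates bounded in absolute value by $k^{O(1)}$, that has an isolating labeling $X\to[k]^t$ and satisfies
\[
|X|\ge k^{\binom{n-1}{2}+1}/(n-1)! .
\]
\end{theorem}

\begin{proof}
Start from Example~\ref{ex:parabola} and apply Lemma~\ref{lem:lift} for $d=2,\dots,n-1$. The number of labels becomes $1+\sum_{d=2}^{n-1}d=\binom n2$, and the exponent of $k$ becomes $1+\sum_{d=2}^{n-1}(d-1)=\binom{n-1}{2}+1$.
\end{proof}

We turn to the upper bound. For sets $C_i$, $i\in I$, and $B\subseteq I$, write $C_B=\bigcap_{i\in B}C_i$, where $C_\emptyset$ is the whole space. The following lemma collects consequences of classical theorems. The alternative in part~(iii) underlies Lenstra's algorithm and is also used in \cite{AGHPS}.

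\begin{lemma}
\label{lem:classical}
There are positive integers $\kappa,\omega$, depending only on $n$, with the following properties. Let $1\le d\le n$, let $C_i$, $i\in I$, be a nonempty finite family of compact convex sets in $\R^d$, and suppose that $0$ is interior to $Q=C_I$.
\begin{enumerate}[(i)]
\item For every linear function $u$, there is $D\subseteq I$ with $|D|\le d$ such that $u\ge\min_Q u$ on $C_D$.
\item There is $D\subseteq I$ with $|D|\le2d$ such that $C_D-C_D\subseteq\kappa(Q-Q)$. In particular, every linear function $u$ satisfies $|u|\le2\kappa\max_Q|u|$ on $C_D$.
\item There is $z\in\Z^d$ with $z+\frac1{4n}(Q-Q)\subseteq Q$, or there is a nonzero linear function $u$, integer-valued on $\Z^d$, with $|u|\le\omega$ on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Helly's theorem to the sets $C_i$ together with $\{u<\min_Q u\}$.

By John's theorem, $c+E\subseteq Q\subseteq c+dE$ for a point $c$ and an ellipsoid $E$ centered at $0$. The quantitative Helly theorem of B\'ar\'any, Katchalski and Pach \cite{BKP82} (see also \cite[Theorem~1.1]{Nas16}) gives $D$ with $|D|\le2d$ and $\vol(C_D)=O(\vol(Q))$. In affine coordinates in which $c+E$ is the unit ball, $C_D$ has volume $O(1)$ and contains that ball. A point of $C_D$ at distance $h$ from the center spans with the ball a set of volume $\Omega(h)$, so $h=O(1)$. This proves the inclusion in (ii). The bound on $u$ follows because $0\in C_D$.

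If $c+\frac12E$ contains an integer point $z$, then $z+\frac1{4n}(Q-Q)\subseteq z+\frac12E\subseteq Q$. Otherwise, by the flatness theorem (see \cite[Chapter~VII]{Bar02}), some nonzero integral linear function varies by $O(1)$ on $c+\frac12E$, and hence on $Q$. Since $0\in Q$, this proves (iii).
\end{proof}

Lenstra's recursion passes through a chain of subspaces of decreasing dimension. Applying part~(ii) in each of them would describe the chain by about $n^2$ of the sets. The next lemma halves this number. Either the sets chosen in lower dimensions already bound one side of the next slab, or one application of part~(ii) serves two dimensions.

\begin{lemma}
\label{lem:chain}
There is a positive integer $W$, depending only on $n$, with the following property. Let $C_i$, $i\in I$, be a nonempty finite family of compact convex sets in $\R^n$ with $0$ interior to $Q=C_I$. Then there are a set $B\subseteq I$ with $|B|\le\binom{n+2}{2}$, rational linear subspaces $H_r\subset\dots\subset H_n=\R^n$ with $\dim H_d=d$, and a point $z\in H_r\cap\Z^n$ such that:
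\begin{enumerate}[(a)]
\item for $r<d\le n$, the space $H_{d-1}$ is the kernel of a linear function $u_d$ on $H_d$ that is integer-valued on $H_d\cap\Z^n$ and satisfies $|u_d|\le W$ on $C_B\cap H_d$;
\item $z+\frac1W\big((C_B\cap H_r)-(C_B\cap H_r)\big)\subseteq Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Starting with $d=n$, apply Lemma~\ref{lem:classical}(iii) to $Q_d=Q\cap H_d$ and the lattice $H_d\cap\Z^n$. If it gives a point $z$, stop with $r=d$. Otherwise it gives $u_d$ with $|u_d|\le\omega$ on $Q_d$, and we continue with $H_{d-1}=\ker u_d$. If we reach $d=0$, stop with $r=0$ and $z=0$.

Put $W_d=4n\kappa\omega(8\kappa)^d$. For $d=r,\dots,n$, we construct $B_d\subseteq I$ with $|B_d|\le\binom{d+2}{2}$ that satisfies (b), and satisfies (a) for $u_{r+1},\dots,u_d$, with $W_d$ in place of $W$. These properties persist when $B_d$ or $W_d$ is enlarged. The lemma then follows with $B=B_n$ and $W=W_n$.

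For $B_r$, take the at most $2r$ indices given by Lemma~\ref{lem:classical}(ii) in $H_r$, or no indices if $r=0$. For $d=r+1$, add the at most $2d$ indices given by the same statement in $H_d$. The total is at most $4d-2$, and $\binom{d+2}{2}-(4d-2)=\frac12(d-2)(d-3)\ge0$.

Now let $d\ge r+2$ and $C=C_{B_{d-1}}\cap H_d$. Then $Q_d\subseteq C$, and $|u_{d-1}|\le W_{d-1}$ on $C\cap H_{d-1}$. After changing the sign of $u_d$ if necessary, the maximum of $|u_d|$ on $Q_d$ is attained at a point $q_0$ with $u_d(q_0)<0$.

\emph{Case 1: $u_d\le\omega$ on $C$.} By Lemma~\ref{lem:classical}(i), at most $d$ further indices enforce $u_d\ge-\omega$. Adding them to $B_{d-1}$ gives $B_d$, and $|B_d|\le\binom{d+1}{2}+d\le\binom{d+2}{2}$.

\emph{Case 2: $u_d(p)>\omega$ for some $p\in C$.} Extend $u_{d-1}$ to a real linear function $v$ on $H_d$ by setting $v(p)=0$. Suppose that $q,q'\in C$ satisfy
\[
u_d(q')\ne0,\qquad u_d(q)\,u_d(q')\le0,\qquad |u_d(q)|\le|u_d(q')| .
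\]
Then $\mu q+(1-\mu)q'\in C\cap H_{d-1}$ for some $\mu\in[\frac12,1]$. At this point $|v|\le W_{d-1}$, and therefore
\[
|v(q)|\le2W_{d-1}+|v(q')| .
\]
Taking $q'=p$ shows that $|v(q)|\le2W_{d-1}$ for all $q\in Q_d$ with $u_d(q)\le0$, including $q_0$. Taking $q'=q_0$ then shows that $|v|\le4W_{d-1}$ on all of $Q_d$.

Let $D$ be given by Lemma~\ref{lem:classical}(ii) in $H_d$. On $C_D\cap H_d$ we have $|u_d|\le2\kappa\omega\le W_d$ and $|v|\le8\kappa W_{d-1}=W_d$. Since $v$ extends $u_{d-1}$, the set $D$ gives (a) for both $u_d$ and $u_{d-1}$. We may thus take $B_d=B_{d-2}\cup D$, and $|B_d|\le\binom d2+2d\le\binom{d+2}{2}$.
\end{proof}

\begin{definition}
A set $Y\subseteq P\cap\Z^n$ is \emph{dominating} for $K_1,\dots,K_m\subseteq\R^n$ if, for every $x\in P\cap\Z^n$, some $y\in Y$ belongs to every $K_i$ that contains $x$.
\end{definition}

\begin{theorem}
\label{thm:dominating}
Let $n$ be fixed, let $P$ be a rational polytope, and let $K_1,\dots,K_m$ be closed convex sets given by separation oracles. There is a dominating set of cardinality $O(m^{\binom{n+2}{2}})$. It can be computed in time $O(m^{\binom{n+2}{2}})$ times a polynomial of absolute degree in the input size.
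\end{theorem}

\begin{proof}
Add $K_0=\R^n$ to the family. For each index set $B$ with $|B|\le\binom{n+2}{2}$, we run the following recursive procedure on $Z_B=P\cap K_B\cap\Z^n$, and we let $Y$ consist of all points that are output. The argument $Z$ of the procedure is always the intersection of $Z_B$ with a rational affine subspace, so Theorem~\ref{thm:convexip} applies to it. If $Z$ is empty, the procedure does nothing.

\begin{enumerate}[1.]
\item Find affinely independent $v_0,\dots,v_h\in Z$ such that
\[
Z\subseteq\Pi:=v_0+\sum_{i=1}^h[-2^n,2^n]\,(v_i-v_0).
\]
\item Divide $\Pi$ into translates of $\sum_{i=1}^h[0,\frac1{nW}]\,(v_i-v_0)$. From each translate that meets $Z$, output one point of $Z$.
\item For each affine function $\ell\not\equiv0$ on $\aff(Z)$ whose values at $v_0,\dots,v_h$ are integers in $[-W,W]$, recurse on $Z\cap\{\ell=0\}$.
\end{enumerate}

Step~1 is the usual greedy construction of an enclosing parallelepiped. Choose any $v_0\in Z$. Given $v_0,\dots,v_{i-1}$, take an integral basis of the space orthogonal to $v_1-v_0,\dots,v_{i-1}-v_0$, and maximize and minimize each basis vector over $Z$. If all of them are constant on $Z$, stop. Otherwise, let $c_i$ be one that is not, and let $v_i$ maximize $|c_i\cdot(v-v_0)|$ over $v\in Z$. At the end, every $v\in Z$ can be written as $v_0+\sum_l\tau_l(v_l-v_0)$. Taking the inner product of $v-v_0$ with $c_i$ gives $|\tau_i|\le1+\sum_{l>i}|\tau_l|$, and hence $|\tau_i|\le2^{h-i}$.

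Each call outputs $O(1)$ points and makes $O(1)$ recursive calls on sets of smaller dimension. All subspaces and parallelepipeds have size $O(\size(P))$. This gives the bounds on $|Y|$ and on the running time.

To see that $Y$ is dominating, let $x\in P\cap\Z^n$ and $I=\{i:x\in K_i\}$. For the analysis, translate so that $x=0$. For $i\in I$, let $C_i$ be the sum of $\conv(P\cap K_i\cap\Z^n)$ and a closed ball about $0$ so small that no integer point is added. Apply Lemma~\ref{lem:chain} to these sets, and consider the run of the procedure for the resulting $B$. Note that $0\in Z_B\subseteq C_B$.

Suppose that the procedure is called on $Z_B\cap H_d$ with $d>r$. By (a), $u_d$ takes integer values in $[-W,W]$ on this set. If it vanishes there identically, then $Z_B\cap H_{d-1}$ is the same set. If not, then Step~3 recurses on $Z_B\cap H_{d-1}$. By induction, the procedure is called on $Z=Z_B\cap H_r$.

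By (b), $z\in Q$, and so $z\in Z$. Step~2 therefore outputs an integer point $y$ from a translate that contains $z$. Then $y-z=\sum_i\tau_i(v_i-v_0)$ with $\sum_i|\tau_i|\le1/W$, and all $v_i$ lie in $C_B\cap H_r$. By (b) again, $y\in Q$. Hence $y\in K_i$ for all $i\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For the lower bound, let $t=\binom n2$ and $m\ge4t$, and use Theorem~\ref{thm:isolating} with $k=\lfloor m/(2t)\rfloor$. Take the $2tk$ sets $K_i^\pm(b)$, and pad the family with copies of $\R^n$. For $x\in X$, the sets that contain $x$ have no other common integer point. They thus form a $\Z$-maximal subfamily, and different points of $X$ give different subfamilies.

For the upper bound, choose a common integer point for each $\Z$-maximal subfamily. Replace each set by the convex hull of the chosen points in it, and let $P$ be a cube containing all chosen points. Let $Y$ be the dominating set from Theorem~\ref{thm:dominating}. Each $\Z$-maximal subfamily of the original family has a common point $y\in Y$. By maximality, it consists of all sets containing $y$, so it is determined by $y$.
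\end{proof}

\begin{remark}
Polyhedra described by $F$ inequalities in total have $O(F^n)$ $\Z$-maximal subfamilies, by the bound on the number of faces of a hyperplane arrangement. For $n\ge5$, the polytopes in our construction must therefore have many facets. For the same reason, Theorem~\ref{thm:lower} is a statement about oracles, and gives no lower bound in terms of the length of an explicit list of linear pieces.
\end{remark}

\section{Bounds for Sums of Products}
\label{sec:products}

For the lower bound, we encode each label by one product of two convex functions. The sum of these products is small on $X$ and large at all other integer points. The term $g_0$ then hides one point of $X$, by a resisting-oracle argument in the style of Nemirovski and Yudin \cite{NY83}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X$ and $\lambda$ be as in Theorem~\ref{thm:isolating}, and let $P=[-R,R]^n\supseteq X$ with an integer $R\le k^{O(1)}$. The convex hull $K$ of any subset of $X$, including the empty subset, is described by finitely many inequalities with integer coefficients bounded by $k^{O(1)}$ \cite[Section~10.2]{Sch86}. Let $\delta[K]$ be the maximum of $0$ and the violations of these inequalities. This function is convex and piecewise linear. It vanishes on $K$ and is at least $1$ on $\Z^n\setminus K$. On $P$ it is at most an integer $D$, where $1\le D\le k^{O(1)}$ and $D$ does not depend on $K$.

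Let $\Gamma$ be the least integer greater than $(1+\epsilon)(t+1)D^2$. For $i\in[t]$, define
\[
g_i^-=\max\Big\{\Gamma,\ \max_{b\in[k]}\Gamma^{b+1}\,\delta[K_i^-(b)]\Big\},\qquad
g_i^+=\max\Big\{\Gamma,\ \max_{b\in[k]}\Gamma^{k+2-b}\,\delta[K_i^+(b)]\Big\}.
\]
If $x\in X$ and $\lambda_i(x)=a$, then $x\in K_i^-(b)$ for $b\ge a$ and $x\in K_i^+(b)$ for $b\le a$. Hence $g_i^-(x)\le D\Gamma^a$ and $g_i^+(x)\le D\Gamma^{k+1-a}$. Therefore
\begin{equation}
\label{eq:small}
\sum_i g_i^-(x)g_i^+(x)\le tD^2\,\Gamma^{k+1}\qquad\text{for }x\in X .
\end{equation}

For $x\in\R^n$, put
\begin{equation}
\label{eq:levels}
\begin{split}
\alpha_i(x)&=\min\big(\{b\in[k]:x\in K_i^-(b)\}\cup\{k+1\}\big),\\
\beta_i(x)&=\max\big(\{b\in[k]:x\in K_i^+(b)\}\cup\{0\}\big).
\end{split}
\end{equation}
At an integer point $x$ we have $g_i^-(x)\ge\Gamma^{\alpha_i(x)}$ and $g_i^+(x)\ge\Gamma^{k+1-\beta_i(x)}$. If $\alpha_i(x)\le\beta_i(x)$ for all $i$, then $x\in K(\alpha_1(x),\dots,\alpha_t(x))$, and so $x\in X$ because $\lambda$ is isolating. Every other integer point has $\alpha_i(x)\ge\beta_i(x)+1$ for some $i$. Therefore
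\begin{equation}
\label{eq:large}
\sum_i g_i^-(x)g_i^+(x)\ge\Gamma^{k+2}\qquad\text{for }x\in\Z^n\setminus X .
\end{equation}

For $z\in X$, let $\psi_z=\max\{1,\Gamma^{k+2}\,\delta[\conv(X\setminus\{z\})]\}$. Since $X$ is in convex position, $\psi_z(z)\ge\Gamma^{k+2}$, while $\psi_z=1$ on $X\setminus\{z\}$. Our family has one member for each $x^*\in X$, obtained by setting
\[
g_0=\max_{z\in X\setminus\{x^*\}}\psi_z .
\]
All factors take values in $[1,U]$ on $P$, where $U=D\Gamma^{k+2}$, and $\log U=O(k\log(k+k\epsilon))$. This proves (i). By~\eqref{eq:small},
\[
(1+\epsilon)f(x^*)\le(1+\epsilon)(t+1)D^2\,\Gamma^{k+1}<\Gamma^{k+2}.
\]
By~\eqref{eq:large} and the definition of $g_0$, we have $f\ge\Gamma^{k+2}$ at all other integer points. So $x^*$ is the only $\epsilon$-approximate solution.

We now specify the oracles. The functions $g_i^\pm$ do not depend on $x^*$, and we use the same oracles for them in all instances. Fix an order on $X$. For a query point $x$, let $z(x)$ be the first $z\in X$ that maximizes $\psi_z(x)$. The \emph{default answer} at $x$ consists of $\psi_{z(x)}(x)$ and the gradient of a fixed affine piece of $\psi_{z(x)}$ that is active at $x$. If $z(x)\ne x^*$, then $g_0\ge\psi_{z(x)}$ everywhere, with equality at $x$. In this case the default answer is correct for $g_0$, and the oracle returns it. If $z(x)=x^*$, it returns $g_0(x)$ and the gradient of any active piece of $g_0$.

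Consider a deterministic algorithm that makes at most $q$ calls. Run it with default answers for at most $q$ calls, and mark the point $z(x)$ for each query $x$. If $x^*$ is unmarked, then the run on the instance $x^*$ coincides with this run, so its output does not depend on $x^*$. The algorithm thus succeeds on at most $q+1$ instances. For a randomized algorithm, the same bound holds for each choice of the random bits. Averaging over $x^*\in X$ gives $(q+1)/|X|\ge1/2$, which proves (ii).
\end{proof}

The FPTAS combines geometric slicing of the objective values, as in \cite{PY00,HWZ16}, with Theorem~\ref{thm:dominating}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M=\lceil2\Delta/\epsilon\rceil$. As thresholds, take $0$ and the numbers $2^a(1+b/M)$ for integers $0\le a\le\lceil\log U\rceil$ and $0\le b<M$. There are $O(\Delta\epsilon^{-1}\log U)$ thresholds. For every $\gamma\in\{0\}\cup[1,U]$, one of them lies in $[\gamma,(1+1/M)\gamma]$.

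The first-order oracles provide separation oracles for the closed convex sets $\{g_i\le\tau\}$, where $\tau$ is a threshold. Compute a dominating set $Y$ for these sets by Theorem~\ref{thm:dominating}. If $Y$ is empty, the problem is infeasible. Otherwise, return a point of $Y$ that minimizes $f$.

Let $x$ be an optimal solution. Some $y\in Y$ satisfies $0\le g_i(y)\le(1+1/M)g_i(x)$ for all $i$. Since the coefficients of the polynomial are nonnegative,
\[
f(y)\le(1+1/M)^\Delta f(x)\le e^{\epsilon/2}f(x)\le(1+\epsilon)f(x).
\]
The running time follows from Theorem~\ref{thm:dominating}.
\end{proof}

\begin{remark}
The coefficients in Theorem~\ref{thm:upper} may be replaced by sliceable functions with evaluation oracles. Compute a dominating set in each cell of the subdivision of \cite{HWZ16}. On the integer points of a cell, every coefficient varies by a factor of at most $1+\epsilon$, so the best point found is within a factor $(1+\epsilon)^2$ of the optimum. The running time is multiplied by the number of cells.
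\end{remark}

\begin{remark}
We have not determined the exponent exactly: the bounds in Theorem~\ref{thm:count} differ by $3n-1$. Also, Theorem~\ref{thm:lower} forces the quadratic exponent on $\log U$. It leaves open whether, for convex factors, the exponent of $1/\epsilon$ alone can be smaller.
\end{remark}

We close by showing that, for quasi-convex objectives, the quadratic exponent does occur in $1/\epsilon$. Following \cite{PY00}, a set $Y\subseteq P\cap\Z^n$ is an \emph{$\epsilon$-Pareto set} for functions $h_1,\dots,h_m$ if, for every $x\in P\cap\Z^n$, some $y\in Y$ satisfies $h_i(y)\le(1+\epsilon)h_i(x)$ for all $i$. For quasi-convex functions with values in $[1,2]$ and no integrality constraint, the real bound recalled in the introduction gives such sets with $O((m/\epsilon)^n)$ points.

\begin{proposition}
Let $n\ge2$ be fixed and let $0<\epsilon\le1/8$.
\begin{enumerate}[(i)]
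\item Any $m$ quasi-convex functions with values in $[1,2]$ on a polytope $P$ have an $\epsilon$-Pareto set with $O\big((m/\epsilon)^{\binom{n+2}{2}}\big)$ points.
\item There are a cube $P$ of size $O(\log(1/\epsilon))$ and $n(n-1)$ quasi-convex functions with values in $[1,2]$ for which every $\epsilon$-Pareto set has $\Omega\big((1/\epsilon)^{\binom{n-1}{2}+1}\big)$ points.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), assume that $P\cap\Z^n\ne\emptyset$, and consider the convex sets $\{x\in P:h_i(x)\le1+b\epsilon\}$ for $i\in[m]$ and $b=0,\dots,\lceil1/\epsilon\rceil$. Choosing one common integer point for each $\Z$-maximal subfamily gives an $\epsilon$-Pareto set. Theorem~\ref{thm:count} bounds its cardinality.

For (ii), let $k=\lceil1/(2\epsilon)\rceil-2$, so that $k\ge2$ and $2\epsilon<1/(k+1)$. Take $X$, $\lambda$ and $P$ as in the proof of Theorem~\ref{thm:lower}. With the notation~\eqref{eq:levels}, consider the $2t=n(n-1)$ functions
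\[
1+\frac{\alpha_i}{k+1},\qquad 2-\frac{\beta_i}{k+1}\qquad(i\in[t]).
\]
They take values in $[1,2]$. Each of their sublevel sets is empty, all of $\R^n$, or one of the sets $K_i^\pm(b)$, so they are quasi-convex. If $h$ is one of them, then its distinct values differ by more than $2\epsilon$, so $h(y)\le(1+\epsilon)h(x)$ implies $h(y)\le h(x)$.

Let $x\in X$, and suppose that an integer point $y$ satisfies these inequalities for all $2t$ functions. Then
\[
\alpha_i(y)\le\alpha_i(x)\le\lambda_i(x)\le\beta_i(x)\le\beta_i(y)\qquad\text{for all }i .
\]
Hence $y\in K(\lambda(x))$, and so $y=x$. Every $\epsilon$-Pareto set therefore contains $X$.
\end{proof}

\end{document}
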